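# The long-run likelihood gap of particle gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuntz et al. (2023) introduced particle gradient descent (PGD) to find stationary points of a latent variable model's marginal likelihood. With finitely many particles, PGD can move between local maxima, and we ask how good the one it prefers is. We consider smooth dissipative models whose complete-data log-likelihood is $\mu$-strongly concave in the parameters and has mixed second derivative bounded by $L$, and whose marginal likelihood has a tame set of stationary points (analyticity suffices). The posteriors and the marginal likelihood may be multimodal. Given many particles, a small step size, and a run length exponential in the particle number, we prove that PGD's log-likelihood asymptotically falls short of the global maximum by at most $L^2\Delta_{\rm tot}/(\mu^2\Lambda)$. Here $\Lambda$ is the ratio of the parameter and particle step sizes, and $\Delta_{\rm tot}$ is the total depth of the competing maxima. Hence, PGD is a global optimizer once $\Lambda$ exceeds an explicit finite threshold. The bound is sharp for every $\Lambda$: there are models on which PGD abandons the global maximum for a local one whose gap is arbitrarily close to the bound.

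## 1 INTRODUCTION

Let $p_\theta(x,y)$ be a model for data $y$, with parameters $\theta\in\mathbb R^{D_\theta}$ and latent variables $x\in\mathbb R^{D_x}$. We wish to maximize the marginal likelihood $p_\theta(y)=\int p_\theta(x,y)dx$. Write
$$U(\theta,x):=-\log p_\theta(x,y),\qquad f(\theta):=-\log p_\theta(y),\qquad \pi_\theta:=p_\theta(\cdot|y).$$
We call $f(\theta)-f_*$ the *gap* at $\theta$, where $f_*:=\min f$. As Neal and Hinton (1998) observed, closing the gap amounts to minimizing the free energy
$$F(\theta,q):=f(\theta)+\mathrm{KL}(q\|\pi_\theta).$$
Kuntz et al. (2023) discretize a gradient flow of $F$ and obtain PGD:
$$\theta_{k+1}=\theta_k-\frac{h\Lambda}N\sum_{n=1}^N\nabla_\theta U(\theta_k,X_k^n),\qquad X^n_{k+1}=X^n_k-h\nabla_xU(\theta_k,X^n_k)+\sqrt{2h}\,\xi_k^n,\tag{1}$$
where the $\xi^n_k$ are independent standard Gaussians. Their basic algorithm has $\Lambda=1$, and they recommend lowering $\Lambda$ to stabilize it. They also propose two variants. Particle quasi-Newton (PQN) replaces $\Lambda$ with the inverse of the particle average of $\nabla^2_\theta U$. Particle marginal gradient descent (PMGD) replaces the parameter update with an exact M step.

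The gradient flow stays forever at any stationary point, and Kuntz et al. list the absence of global optimality among their methods' limitations. The particle system is different, because its noise can carry it from one local maximum to another. Its time averages are then governed by the maximum at which it lingers longest. Is that the best one? The parameters receive no noise of their own, so the system is not reversible and no Gibbs formula gives the answer.

We show that, for the models described below, the answer is controlled by
$$\varepsilon:=\frac{L^2}{\mu^2\Lambda}.\tag{2}$$
The worst possible long-run gap is exactly $\varepsilon$ times the total depth of the competing maxima.

**Related literature and contributions.** Caprio et al. (2025) bound PGD's error when $U$ is jointly strongly convex. They also prove convergence of the flow under an extended log-Sobolev inequality. Both hypotheses exclude spurious maxima. Akyildiz et al. (2024) study slowly moving parameters, and Sharrock and Akyildiz (2026) change the geometry to reduce the lag between parameters and particles.

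Other methods are built to target $p_\theta(y)^N$, and therefore concentrate on global maxima. They include that of Doucet et al. (2002) and the continuous-time version of IPLA (Akyildiz et al., 2025), which adds noise to the parameter update.

Our framework is that of Freidlin and Wentzell (2012). Dawson and Gärtner (1989) developed it for reversible mean-field systems, Bouchet et al. (2016) expanded it perturbatively around such systems, and Azizian et al. (2024) applied it to stochastic gradient descent. That uneven noise can reorder the stability of wells is an old observation (Landauer, 1988). We also use the control approach to large deviations (Boué and Dupuis, 1998; Budhiraja et al., 2012) and Jarzynski's (1997) identity. In general, this theory leaves the preferred state implicit in a family of variational problems. Our contribution is a sharp and explicit answer for PGD:

1. We bound PGD's long-run gap by $\varepsilon\Delta_{\rm tot}$ and deduce global optimality at finite $\Lambda$ (Thrm. 1, Cor. 1). The result concerns the discrete algorithm (1) and requires no relation between $h$ and $N$.
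2. We show that the bound is sharp for every $\Lambda$ (Thrm. 2). The same construction makes PQN prefer a spurious maximum.
3. We identify the mechanism: the cost of crossing a barrier lies between its height and $1+\varepsilon$ times its height (Sec. 3).

**Setting, notation, and assumptions.** We assume the following throughout.

**Assumption 1.** $U$ is smooth, and its derivatives of each order two and higher are bounded. There are $\mu,L,c_0,C_0>0$ such that
$$\nabla_\theta^2U\succeq\mu I,\qquad\|\nabla_x\nabla_\theta U\|_{\rm op}\le L,\qquad(\theta,x)\cdot\nabla U(\theta,x)\ge c_0|(\theta,x)|^2-C_0.$$

No convexity in $x$ is required. Write $q(\varphi):=\int\varphi\,dq$. Fisher's identity $\nabla f(\theta)=\pi_\theta(\nabla_\theta U)$ and an integration by parts give $\theta\cdot\nabla f(\theta)\ge c_0|\theta|^2-C_0-D_x$. So $f$ is coercive and its stationary points form a compact set.

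**Assumption 2.** The set of stationary points of $f$ has finitely many connected components, which we call *classes*. Any two points of a class are joined within it by a curve of uniformly bounded length.

This holds if the stationary points are finite in number. It also holds if $f$ is real analytic (Bierstone and Milman, 1988, Sec. 6), as it is whenever $\theta$ enters only through a Gaussian prior mean that is linear in $\theta$. On each class $S$, $f$ takes a constant value $f(S)$.

The M step is $\theta_*(q):=\arg\min_\theta q(U(\theta,\cdot))$. Strong convexity gives
$$|\theta_*(q)-\theta_*(q')|\le(L/\mu)W_2(q,q').\tag{3}$$
We set $I(q\|\pi):=q(|\nabla\log(q/\pi)|^2)$. A state $z=(\theta,x^{1:N})$ has norm $\|z\|^2:=|\theta|^2/\Lambda+N^{-1}\sum_n|x^n|^2$. To avoid rounding times, we take $1/h$ to be an integer.

## 2 WHICH MAXIMUM DOES PGD PREFER?

Let $n(t)$ be the number of connected components of $\{f\le t\}$. For classes $S,S'$, let $H(S,S')$ be the infimum of the levels $t$ at which they lie in the same component. Fix a class $S_*$ of global minimizers of $f$, and set
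$$\Delta_{\rm tot}:=\int_{f_*}^\infty(n(t)-1)\,dt,\qquad\Delta_{\max}:=\max_S\,[H(S,S_*)-f(S)].$$
For a generic likelihood, each non-global local maximum has a *depth*: the log-likelihood that must be given up to reach a better point (Hajek, 1988). Then $\Delta_{\rm tot}$ is the sum of the depths and $\Delta_{\max}$ is the largest.

**Theorem 1.** *Suppose that Assumpts. 1, 2 hold, and fix $\Lambda,\eta,R_0>0$. There are $N_0,h_0,c>0$ with the following property. If $N\ge N_0$, $h\le h_0$, the initial state has norm at most $R_0$, and*
$$Kh\ge\exp\big(N[\Delta_{\max}+\varepsilon\Delta_{\rm tot}+\eta]\big),\tag{4}$$
*then*
$$\frac1K\sum_{k=0}^{K-1}\mathbb P\big(f(\theta_k)-f_*>\varepsilon\Delta_{\rm tot}+\eta\big)\le e^{-cN}.\tag{5}$$
*If no stationary point has a gap in $(0,\varepsilon\Delta_{\rm tot}]$, then (5) holds with $\eta$ in place of $\varepsilon\Delta_{\rm tot}+\eta$.*

See App. C for the proof. The quantity $\varepsilon\Delta_{\rm tot}$ has no explicit dependence on the dimensions or on the posteriors' mixing times.

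**Corollary 1.** *Suppose, in addition, that the likelihood has a unique maximizer $\theta_*$ and that every other stationary point has a gap of at least $g>0$. If*
$$\Lambda>\frac{L^2\Delta_{\rm tot}}{\mu^2g},$$
*then $\bar\theta_K:=K^{-1}\sum_{k<K}\theta_k$ converges in mean to $\theta_*$ as $N\to\infty$ and $h\to0$, for bounded initial states and $K$ satisfying (4).*

*Proof.* By the last part of Thrm. 1, the expected fraction of steps spent outside any neighbourhood of $\theta_*$ vanishes. Lem. 5 in App. B bounds $\sup_k\mathbb E|\theta_k|^2$ uniformly. ∎

**Example 1.** Take the hierarchical prior $x\sim\mathcal N(\theta\mathbf 1_{D_x},I)$ from Kuntz et al. (2023, Ex. 1). Let each error $y_d-x_d$ follow a finite mixture of Gaussians with a common variance, so that the likelihood can be multimodal. Both assumptions hold, with $\mu=D_x$ and $L=\sqrt{D_x}$. Plain PGD has $\varepsilon=1/D_x$. The recommended choice $\Lambda=1/D_x$, which here coincides with PQN, has $\varepsilon=1$. The stabilization therefore weakens the guarantee by a factor of $D_x$.

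In general, the dependence on $\Lambda$ cannot be improved.

**Theorem 2.** *Let $\Lambda,\Delta>0$ and $0<g<\Delta/\Lambda$. There is a model with $D_\theta=D_x=2$ and the following properties.*

1. *The prior is Gaussian with mean linear in $\theta$, and $p_\theta(y|x)$ does not depend on $\theta$. Assumpts. 1, 2 hold with $L=\mu=1$.*
2. *The marginal likelihood has three stationary points: a global maximum, a saddle, and a local maximum $a$. The depth $\Delta_{\rm tot}=\Delta_{\max}$ and the gap at $a$ are as close as we like to $\Delta$ and $g$, respectively.*
3. *For all $\eta,R_0>0$, there are $N_0,h_0,c>0$ such that, under the conditions of Thrm. 1,*
$$\frac1K\sum_{k=0}^{K-1}\mathbb P(|\theta_k-a|>\eta)\le e^{-cN}.$$

See App. D for the proof. The conclusion holds even if PGD starts at the global maximum. In this model $\nabla^2_\theta U=I$, so the case $\Lambda=1$ is also PQN.

**Comparison with PMGD.** Kuntz et al. (2023, App. G) show that PMGD's continuous-time limit has a stationary law proportional to $\rho_N(x^{1:N}):=\max_\theta\prod_np_\theta(x^n,y)$. This law behaves as the formal case $\varepsilon=0$ suggests.

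**Proposition 1.** *Under this law, the probability that the M-step estimate is farther than $\eta$ from the set of global maximizers is exponentially small in $N$.*

*Proof.* We have $\int\rho_N\ge e^{-Nf_*}$. Because $\nabla^2_\theta U$ is bounded, $\rho_N(x^{1:N})$ is at most $CN^{D_\theta/2}$ times the integral of $\prod_np_\theta(x^n,y)$ over the ball of radius $N^{-1/2}$ around the estimate. For large $N$, the probability is therefore at most $CN^{D_\theta/2}\int e^{-N(f-f_*)}d\theta$, with the integral taken over points farther than $\eta/2$ from the maximizers. The claim follows because $f$ grows quadratically. ∎

The same appendix states that this law, with $\theta$ set to the M-step estimate, is also stationary for the continuous-time limits of PGD and PQN. This is not so in general: their parameter paths have finite variation, while the M-step estimate typically does not. Thrm. 2 shows that the discrepancy can persist as $N\to\infty$.

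## 3 THE COST OF CLIMBING

To leave a local maximum of the likelihood, the system must climb $f$. We describe such rare events by adding an adapted control $u$ to a single particle:
$$dX_t=[u_t-\nabla_xU(\vartheta_t,X_t)]dt+\sqrt2\,dW_t,\qquad0\le t\le T,\tag{6}$$
where $\vartheta$ is deterministic and $X_0$ is square integrable. The *cost* is $\frac14\mathbb E\int_0^T|u_t|^2dt$. We call $(\vartheta,X)$ a *plan* if its cost is finite and
$$\dot\vartheta_t=-\Lambda\,\mathbb E\nabla_\theta U(\vartheta_t,X_t).\tag{7}$$
The plan goes from $(\vartheta_0,\mathrm{Law}(X_0))$ to $(\vartheta_T,\mathrm{Law}(X_T))$. App. B shows that PGD realizes it with probability at least about $e^{-N\cdot\text{cost}}$.

We use two standard facts linking control and entropy (Boué and Dupuis, 1998; Lehec, 2013).

- **(E1)** Adding a control changes the law of the path by a KL divergence no greater than the cost.
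- **(E2)** Conditioning the driving noise on an event $E$ is equivalent to adding a control of cost $-\log\mathbb P(E)$.

**Lemma 1.** *If $\vartheta$ is Lipschitz and $X$ solves (6) with finite cost and $X_0\sim\pi_{\vartheta_0}$, then*
$$f(\vartheta_T)-f(\vartheta_0)\le\text{cost}+\mathbb E\,w(X),\qquad w(X):=\int_0^T\dot\vartheta_t\cdot\nabla_\theta U(\vartheta_t,X_t)dt.$$

*Proof.* For $u=0$, Jarzynski's identity states that $\mathbb Ee^{-w(X)}=e^{f(\vartheta_0)-f(\vartheta_T)}$. Apply the Gibbs variational inequality and (E1). ∎

For a plan, (7) gives $\mathbb Ew=-\Lambda^{-1}\int|\dot\vartheta|^2\le0$. So a climb from equilibrium costs at least its height. For the converse, we cannot push the parameters directly. Instead, we move the particles and let the parameters trail behind.

**Lemma 2.** *Let $(q_t)_{t\le T}$ be a $W_2$-continuous solution of $\partial_tq_t+\nabla\cdot(q_tv_t)=0$. Set $\vartheta^*_t:=\theta_*(q_t)$, and suppose that*
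$$\mathcal V^2:=\int_0^Tq_t(|v_t|^2)dt\qquad\text{and}\qquad\mathcal I^2:=\int_0^TI(q_t\|\pi_{\vartheta_t^*})dt$$
*are finite. There is a plan with $X_t\sim q_t$ and $\vartheta_0=\vartheta^*_0$ whose cost is at most $\frac14[(1+\varepsilon)\mathcal V+\mathcal I]^2$. It satisfies*
$$|\vartheta_t-\vartheta_t^*|\le\frac L\mu\int_0^te^{-\Lambda\mu(t-s)}\|v_s\|_{L^2(q_s)}ds.\tag{8}$$

*Proof.* The curve solves the Fokker–Planck equation with the square-integrable drift $v_t+\nabla\log q_t$. By the superposition principle (Trevisan, 2016), there is a diffusion with this drift and marginals $q_t$. Define $\vartheta$ by (7).

Since $q_t(\nabla_\theta U(\vartheta_t^*,\cdot))=0$, strong convexity gives
$$\tfrac d{dt}|\vartheta_t-\vartheta_t^*|\le-\Lambda\mu|\vartheta_t-\vartheta^*_t|+|\dot\vartheta^*_t|.$$
By (3), $|\dot\vartheta_t^*|\le(L/\mu)\|v_t\|_{L^2(q_t)}$, and (8) follows. Young's convolution inequality then yields $L\|\vartheta-\vartheta^*\|_{L^2[0,T]}\le\varepsilon\mathcal V$. The control is
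$$u_t=v_t+\nabla\log(q_t/\pi_{\vartheta_t^*})+[\nabla_xU(\vartheta_t,\cdot)-\nabla_xU(\vartheta^*_t,\cdot)].$$
Its three terms have $L^2$ norms at most $\mathcal V$, $\mathcal I$, and $\varepsilon\mathcal V$. ∎

Take a trajectory of PMGD's mean-field flow along which $F$ falls by $\Delta$, and run it backwards at relative speed $s$. Then $\mathcal V^2=s\Delta$ and $\mathcal I^2=\Delta/s$. The best speed is $s=1/(1+\varepsilon)$, and it gives a cost of at most $(1+\varepsilon)\Delta$. Each barrier is thus distorted by at most a fraction $\varepsilon$ of its height. App. C shows that these distortions add up to at most $\varepsilon\Delta_{\rm tot}$.

## 4 DISCUSSION

The ratio $\Lambda$ does not affect the gradient flow's fixed points, and it is usually tuned for stability. Our results show that it can also decide which fixed point the particle system prefers. If the parameters track the M step closely enough, the particles' own noise suffices for global optimization. Otherwise, PGD and PQN can prefer a worse maximum, however many particles are used and however small the step size. This separates them from the continuous-time versions of PMGD and IPLA in a way that analyses of log-concave models cannot detect.

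**Limitations.** We do not obtain an efficient global optimizer. The run length (4) is exponential in $N$, as in simulated annealing, whose critical depth $\Delta_{\max}$ we recover as $\varepsilon\to0$. The thresholds $N_0,h_0$ are not explicit and may depend on the dimensions. Strong concavity in $\theta$ excludes deep generator networks. Some such condition is needed, since PGD is deterministic gradient descent on $f$ when $U$ is the sum of a function of $\theta$ and a function of $x$. Lastly, Thrm. 1 does not cover preconditioners that depend on the state.

## References

Akyildiz, Ö. D., Crucinio, F. R., Girolami, M., Johnston, T., and Sabanis, S. (2025). Interacting particle Langevin algorithm for maximum marginal likelihood estimation. arXiv:2303.13429.

Akyildiz, Ö. D., Ottobre, M., and Souttar, I. (2024). A multiscale perspective on maximum marginal likelihood estimation. arXiv:2406.04187.

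Ambrosio, L., Gigli, N., and Savaré, G. (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser.

Azizian, W., Iutzeler, F., Malick, J., and Mertikopoulos, P. (2024). What is the long-run distribution of stochastic gradient descent? A large deviations analysis. arXiv:2406.09241.

Bierstone, E. and Milman, P. D. (1988). Semianalytic and subanalytic sets. *Publ. Math. IHÉS*, 67.

Bouchet, F., Gawędzki, K., and Nardini, C. (2016). Perturbative calculation of quasi-potential in non-equilibrium diffusions: a mean-field example. *J. Stat. Phys.*, 163.

Boué, M. and Dupuis, P. (1998). A variational representation for certain functionals of Brownian motion. *Ann. Probab.*, 26.

Budhiraja, A., Dupuis, P., and Fischer, M. (2012). Large deviation properties of weakly interacting processes via weak convergence methods. *Ann. Probab.*, 40.

Caprio, R., Kuntz, J., Power, S., and Johansen, A. M. (2025). Error bounds for particle gradient descent, and extensions of the log-Sobolev and Talagrand inequalities. *JMLR*, 26.

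Dawson, D. A. and Gärtner, J. (1989). Large deviations, free energy functional and quasi-potential for a mean field model of interacting diffusions. *Mem. AMS*, 78.

Doucet, A., Godsill, S. J., and Robert, C. P. (2002). Marginal maximum a posteriori estimation using Markov chain Monte Carlo. *Stat. Comput.*, 12.

Freidlin, M. I. and Wentzell, A. D. (2012). *Random Perturbations of Dynamical Systems*, 3rd ed. Springer.

Hajek, B. (1988). Cooling schedules for optimal annealing. *Math. Oper. Res.*, 13.

Jarzynski, C. (1997). Equilibrium free-energy differences from nonequilibrium measurements: a master-equation approach. *Phys. Rev. E*, 56.

Kuntz, J., Lim, J. N., and Johansen, A. M. (2023). Particle algorithms for maximum likelihood training of latent variable models. *AISTATS*.

Landauer, R. (1988). Motion out of noisy states. *J. Stat. Phys.*, 53.

Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Ann. IHP Probab. Stat.*, 49.

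Neal, R. M. and Hinton, G. E. (1998). A view of the EM algorithm that justifies incremental, sparse, and other variants. In *Learning in Graphical Models*.

Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 173.

Raginsky, M., Rakhlin, A., and Telgarsky, M. (2017). Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. *COLT*.

Sharrock, L. and Akyildiz, Ö. D. (2026). Posterior connections: a geometric framework for maximum marginal likelihood estimation. arXiv:2612.07249.

Trevisan, D. (2016). Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients. *Electron. J. Probab.*, 21.

## A THE MEAN-FIELD FLOWS

We measure distances with $d((\theta,q),(\theta',q')):=|\theta-\theta'|+W_2(q,q')$, identifying particles with their empirical distribution. We write $z_\theta:=(\theta,\pi_\theta)$ and $z_S:=\{z_a:a\in S\}$.

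A potential that is dissipative and has a bounded Hessian satisfies a log-Sobolev inequality, with a constant controlled by these bounds (Raginsky et al., 2017). It therefore also satisfies Talagrand's inequality (Otto and Villani, 2000). So, uniformly over bounded sets of parameters,
$$W_2(q,\pi_\theta)\le C\sqrt{I(q\|\pi_\theta)},\qquad\text{and hence}\qquad W_2(\pi_{\theta'},\pi_\theta)\le C|\theta-\theta'|.\tag{9}$$

We use two flows. In both, $q_t$ has velocity field $-\nabla\log(q_t/\pi_{\theta_t})$. In the *joint flow*, $\dot\theta_t=-\Lambda q_t(\nabla_\theta U)$, so it is a plan of zero cost. In the *marginal flow*, $\theta_t=\theta_*(q_t)$.

Both are McKean–Vlasov equations with Lipschitz coefficients, so they are well posed and depend continuously on their initial conditions. They are the gradient flows of $F$ and of $\min_\theta F(\theta,\cdot)$. These functionals are semiconvex because $U+C|x|^2$ is convex for large $C$. Standard theory (Ambrosio et al., 2008, Chaps. 4, 11; see also Caprio et al., 2025) then gives two facts. First, $F(\theta_1,q_1)$ is bounded over bounded sets of initial conditions. Second,
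$$-\tfrac d{dt}F(\theta_t,q_t)=\mathcal D_t:=\Lambda|q_t(\nabla_\theta U)|^2+I(q_t\|\pi_{\theta_t}),\tag{10}$$
where the first term vanishes for the marginal flow. Since $f(\theta_t)\le F(\theta_t,q_t)$, the parameters stay bounded.

**Lemma 3.** *Given $R,\delta>0$, there is $\iota>0$ such that the following holds for both flows. If $|\theta_s|\le R$ on $[t,t+1]$ and $\int_t^{t+1}\mathcal D_sds\le\iota$, then $(\theta_t,q_t)$ is within $\delta$ of some $z_S$. In particular, every trajectory approaches a single $z_S$.*

*Proof.* At some $s\in[t,t+1]$ we have $\mathcal D_s\le\iota$. By (9) and Fisher's identity, $W_2(q_s,\pi_{\theta_s})+|\nabla f(\theta_s)|\le C\sqrt\iota$. By compactness, $\theta_s$ is close to a stationary point if $\iota$ is small. The flow's speed is at most $C\sqrt{\mathcal D}$, so it moves at most $C\sqrt\iota$ during $[t,s]$. The last claim follows because $\mathcal D$ is integrable at infinity and the classes are separated. ∎

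Call a class $S$ *adjacent* to a component $O$ of $\{f<f(S)\}$ if some $b\in S$ lies in the closure of $O$.

**Lemma 4.** *Fix $\delta>0$. For all sufficiently large $T$, there are plans of duration $T$ as follows.*

- *(Travel) For $a,a'$ in the same class: from $z_a$ to within $\delta$ of $z_{a'}$, at cost at most $\delta$.*
- *(Fall) For $S$ adjacent to $O$ at $b$: from within $\delta$ of $z_b$ to within $\delta/2$ of $z_{S'}$, for some class $S'\subset O$, at zero cost.*
- *(Climb) For $S$ adjacent to $O$ at $b$: from within $\delta$ of $z_{S''}$, for some class $S''\subset O$, to within $\delta/2$ of $z_b$, at cost at most $(1+\varepsilon)[f(S)-f(S'')]$.*

*Proof.* To travel, let $a_t$ move from $a$ to $a'$ within the class at constant speed, and set $q_t:=\pi_{a_t}$. Then $\theta_*(q_t)=a_t$, so $\mathcal I=0$. By (9) and Ambrosio et al. (2008, Thrm. 8.3.1), the curve has a velocity field of norm at most $C/T$. Lem. 2 gives a cost and a final lag of order $1/T$.

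To fall, run the joint flow from $z_{\theta'}$, with $\theta'\in O$ close to $b$. Since $f(\theta_t)\le F(\theta_t,q_t)\le f(\theta')$, the parameters stay in the compact set $O\cap\{f\le f(\theta')\}$. Apply Lem. 3.

To climb, run the marginal flow from $\pi_{\theta'}$. On the segment from $\theta'$ to $\theta_*(\pi_{\theta'})$, convexity gives $f\le F(\cdot,\pi_{\theta'})\le f(\theta')$. So this flow also stays in $O$ and approaches some $z_{S''}$ with $S''\subset O$. By (10),
$$\int_0^\infty\mathcal D_tdt\le f(S)-f(S'').$$
Apply Lem. 2 to the curve $t\mapsto q_{(T-t)/(1+\varepsilon)}$. As computed in Sec. 3, the cost is at most $(1+\varepsilon)\int_0^\infty\mathcal D_tdt$. For large $T$, the plan starts within $\delta$ of $z_{S''}$.

By (8), the final lag is at most $C\int_0^\infty e^{-\Lambda\mu t}\sqrt{\mathcal D_t}\,dt$, whatever $T$ is. This vanishes as $\theta'\to b$. Indeed, $\int_0^\infty\mathcal D$ is bounded, and for each fixed $t$ we have $\int_0^t\mathcal D\le f(\theta')-f(\theta_t)\to0$ because $z_b$ is a fixed point. So the plan ends within $\delta/2$ of $z_b$ if $\theta'$ is close enough to $b$. ∎

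## B ESTIMATES FOR THE PARTICLE SYSTEM

From here on, we index PGD by time $t=kh$ and write $Z_t=(\theta_t,X_t^{1:N})$. We interpolate using Brownian motions and drifts frozen at the last grid time $\underline t$. In particular, $\theta_t$ is piecewise linear.

"Eventually" means for all $N\ge N_0$ and $h\le h_0$. These thresholds may depend on all previously fixed quantities, but not on the initial state within the stated set. Constants $C$ do not depend on $N$, $h$, $\delta$, or $T$, unless they carry a subscript.

**Lemma 5.** *Given $A,R_0$, there is $R$ such that, for every $T$ and $\|z\|\le R_0$, eventually*
$$\sup_k\mathbb P_z(\|Z_{kh}\|>R)\le e^{-AN},\qquad\mathbb P_z\Big(\max_{kh\le T}\|Z_{kh}\|>R\Big)\le e^{-AN},\qquad\sup_k\mathbb E_z\|Z_{kh}\|^2\le C.$$

*Proof.* By Assumpt. 1, for small $h$, the noiseless step maps $z$ to a point with squared norm at most $(1-2ch)\|z\|^2+Ch$. For a standard Gaussian $\xi$,
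$$\mathbb Ee^{\alpha|x+\sqrt{2h}\xi|^2}=(1-4\alpha h)^{-D_x/2}e^{\alpha|x|^2/(1-4\alpha h)}.$$
So, for a small fixed $\alpha>0$, the function $\Psi(z):=e^{\alpha N\|z\|^2}$ satisfies
$$\mathbb E_z\Psi(Z_h)\le e^{\alpha N[(1-ch)\|z\|^2+Ch]}\le(1-ch)\Psi(z)+che^{CN},$$
where the last step uses convexity. Hence $\mathbb E_z\Psi(Z_{kh})\le\Psi(z)+e^{CN}$, and $\Psi(Z_{kh})-ckhe^{CN}$ is a supermartingale. The claims follow from Markov's inequality, optional stopping, and Jensen's inequality. ∎

For $\delta\le1$, let $B_S$ be the set of states within $\delta$ of $z_S$, and let $B:=\bigcup_SB_S$.

**Lemma 6.** *Fix $A$. For $0<g\le A$, any integer $T\ge1$, and $z\in B_S$, eventually*
$$\mathbb P_z\Big(\max_{t\le T}f(\theta_t)\ge f(S)+g\Big)\le e^{-N(g-C\delta)}.$$

*Proof.* Take $\beta\le\delta/T$ with $1/\beta$ an integer. Outside an event of probability $2e^{-(A+1)N}$, the state is bounded at grid times, $\theta$ is $C$-Lipschitz, and
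$$\frac1N\sum_n\int_0^T|X_t^n-X^n_{\underline t}|^2dt\le\beta^2.\tag{11}$$
The first two claims follow from Lem. 5. In (11), the drifts contribute at most $CTh^2$. A scalar Brownian motion satisfies $\mathbb E\exp(h^{-2}\int_0^hW_t^2dt)\le3$. So the noise contributes more than $\beta^2/2$ with probability at most $3^{ND_xT/h}e^{-N\beta^2/(8h^2)}$, which is small enough.

Round $\theta$ to the lattice $\beta^2\mathbb Z^{D_\theta}$ at the times $0,\beta,2\beta,\dots$, and interpolate linearly to obtain $\vartheta$. Then $|\vartheta-\theta|\le C\beta$ and $|\dot\vartheta|\le C$. On each cell of length $\beta$, the increments of $\theta$ and $\vartheta$ differ by $O(\beta^2)$. Thus
$$\int_0^\tau\dot\vartheta_t\cdot\dot\theta_t\,dt\ge-CT\beta\quad\text{for every multiple }\tau\le T\text{ of }\beta.\tag{12}$$
On the event in the statement, $f(\vartheta_\tau)\ge f(S)+g-C\beta$ for one such $\tau$. The number of pairs $(\vartheta,\tau)$ is bounded independently of $N$ and $h$. It therefore suffices to fix one pair and bound the probability $e^{-N\mathcal C}$ of the event $E$ that it occurs together with the bounds above.

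Condition on $E$. By (E2), this adds controls whose average cost per particle is $\mathcal C$. Choose $n$ uniformly. Draw $Y\sim\pi_{\vartheta_0}$ optimally coupled with $x^n$, so that $\mathbb E|Y-x^n|^2\le C\delta^2$. Set
$$\tilde X_t:=X^n_t+(1-t)_+(Y-x^n).$$
Then $\tilde X_0\sim\pi_{\vartheta_0}$. By (11) and the Lipschitz continuity of $\nabla U$, $\tilde X$ solves (6) with cost at most $(\sqrt{\mathcal C}+C\delta)^2$.

Since $\dot\theta_t=-\Lambda N^{-1}\sum_n\nabla_\theta U(\theta_{\underline t},X^n_{\underline t})$, (11) and (12) also give $\mathbb Ew(\tilde X)\le C\delta$ on $[0,\tau]$. Lem. 1 now yields $g-C\delta\le(\sqrt{\mathcal C}+C\delta)^2$. Hence $\mathcal C\ge g-C\delta$. ∎

**Lemma 7.** *There is $C$, depending only on $\Lambda$, $\mu$, and $\sup\|\nabla^2U\|$, with the following property. Let $0<\delta\le\rho$, and fix a plan of cost $\mathcal C$ and integer duration $T\ge C(1+\log(\rho/\delta))$. For $z$ within $\rho$ of the plan's start, eventually*
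$$\mathbb P_z(Z_T\text{ is within }\delta/2\text{ of the plan's end})\ge e^{-N(\sqrt{\mathcal C}+C\rho)^2}.$$

*Proof.* Couple the empirical distribution of $x^{1:N}$ optimally with $\mathrm{Law}(X_0)$. Independently for each $n$, draw $Y^n$ from this coupling given $x^n$, and run a copy $\tilde X^n$ of the plan conditioned to start at $Y^n$. The $\tilde X^n$ are independent, and the average of their laws is the plan's law.

Set $X^n_t:=\tilde X^n_t+(1-t)_+(x^n-Y^n)$, and compute $\theta_t$ from these particles by PGD's parameter update. Strong convexity gives
$$\tfrac d{dt}|\theta_t-\vartheta_t|\le-\Lambda\mu|\theta_t-\vartheta_t|+\Lambda L\rho\mathbf 1_{t\le1}+e_t.$$
Here $e_t$ collects the discretization errors and the fluctuations of averages of independent variables. Uniformly on $[0,T]$, its $L^2$ norm is $O(\sqrt h+N^{-1/2})$. Thus
$$|\theta_t-\vartheta_t|\le C\rho e^{-\Lambda\mu t}+o_{L^2}(1).\tag{13}$$
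By the law of large numbers and a truncation of second moments, the empirical distribution of $X_T^{1:N}$ converges to $\mathrm{Law}(X_T)$ in $W_2$, in probability. So the target event $E$ has probability $1-o(1)$ under the law $\mathbb Q$ that we have constructed.

Under $\mathbb Q$, the particles follow PGD's dynamics with the added controls
$$u^n_t-(x^n-Y^n)\mathbf 1_{t\le1}+\nabla_xU(\theta_{\underline t},X^n_{\underline t})-\nabla_xU(\vartheta_t,\tilde X^n_t).$$
By (E1) and (13), $\mathrm{KL}(\mathbb Q\|\mathbb P_z)\le N(\sqrt{\mathcal C}+C\rho+o(1))^2$. To conclude, use $\log\mathbb P_z(E)\ge-[\mathrm{KL}(\mathbb Q\|\mathbb P_z)+\log2]/\mathbb Q(E)$. ∎

**Lemma 8.** *Given $A,R_0,\delta$, and an integer $T\ge1$, there is $j$ such that, for $\|z\|\le R_0$, eventually*
$$\mathbb P_z(Z_{iT}\notin B\text{ for all }1\le i\le j)\le2e^{-AN}.$$

*Proof.* Take $R\ge R_0$ from Lem. 5, and start the joint flow from any state with $\|z\|\le R$. Its total dissipation after time $1$ is bounded uniformly in $z$. By Lem. 3, there is $j_0$ such that the flow is within $\delta/4$ of $z_a$ at time $t=iT$, for some stationary point $a$ and some $1\le i\le j_0$.

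We claim that the expected distance between $Z_t$ and the flow vanishes uniformly in $z$. Couple the particles synchronously with independent diffusions $\bar X^n$ that start at $x^n$ and are driven by the flow's parameters. The average of their laws is the flow's $q_t$. Gronwall's inequality bounds the mean squared coupling error by $C_t(h+1/N)$.

It remains to compare the empirical distribution of the $\bar X_t^n$ with $q_t$. Those with $|x^n|\le M$ have uniformly bounded fourth moments, so they obey a uniform law of large numbers in $W_2$. The others make up a fraction at most $R^2/M^2$ and have variances at most $C_t$. They contribute at most $C_tR^2/M^2$ to $\mathbb EW_2^2$. Letting $M$ grow proves the claim.

Next, $d(Z_t,z_a)$ is a $C_tN^{-1/2}$-Lipschitz function of the Gaussians in (1). Gaussian concentration gives $\mathbb P_z(Z_t\notin B)\le e^{-c_1N}$ for some $c_1>0$. Repeat this over $\lceil A/c_1\rceil$ stretches of length $j_0T$. By Lem. 5, the norm exceeds $R$ during these stretches with probability at most $e^{-AN}$. ∎

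## C PROOF OF THEOREM 1

### C.1 Transitions and trees

Fix $\delta$ small enough that the sets $B_S$ are disjoint. For each adjacent pair $(S,O)$, Lem. 4 provides a *fall edge* $S\to S'$ of height $0$ and a *climb edge* $S''\to S$ of height $f(S)-f(S'')$. For every sufficiently large integer $T$, each such edge $S_1\to S_2$ eventually satisfies
$$\inf_{z\in B_{S_1}}\mathbb P_z(Z_T\in B_{S_2})\ge e^{-N[(1+\varepsilon)\,\text{height}+C\delta]}.\tag{14}$$
To see this, cover $z_{S_1}$ by finitely many $\delta$-balls centred in it. From the relevant centre, travel to the start of the fall or climb, choosing the travel time so that the total duration is $T$. Then apply Lem. 7 to each of the two plans, with $\rho=4\delta$, and use the Markov property.

Below, trees and forests span the classes, and their edges point towards the roots.

**Lemma 9.**

1. *Some tree rooted at $S_*$ consists of fall and climb edges with total height at most $\Delta_{\rm tot}$.*
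2. *Give an arbitrary edge $S_1\to S_2$ the weight $H(S_1,S_2)-f(S_1)$. Every tree rooted at $S$ weighs at least $\Delta_{\rm tot}+f(S)-f_*$. Every forest with $k+1$ roots weighs at least $\Delta_{\rm tot}-k\Delta_{\max}$.*

*Proof.* (1) Let $O$ be a component of $\{f<t\}$, where $t\le\infty$, and let $S\subset O$ be a class. Define
$$m(O,S):=\int_{-\infty}^t\#\{\text{components of }\{f\le r\}\text{ in }O\text{ that do not contain }S\}\,dr.$$
We show, by induction on the number of classes in $O$, that they carry a tree rooted at $S$ of height at most $m(O,S)$. The claim is the case $t=\infty$, $S=S_*$.

Let $t'$ be the largest stationary value in $O$. For $t'<r<t$, the gradient flow of $f$ retracts $O$ onto $O\cap\{f\le r\}$. These compact sets are therefore connected, and so is their decreasing intersection $O\cap\{f\le t'\}$.

This intersection is the union of the classes at level $t'$ and the closures of the components $O_i\subset O$ of $\{f<t'\}$. Each $O_i$ contains a class, so there are finitely many. By the implicit function theorem, two of their closures can meet only at stationary points. Hence the bipartite adjacency graph on the level-$t'$ classes and the $O_i$ is connected.

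Take a spanning tree of this graph, rooted at the vertex that is or contains $S$. We build the required tree as follows.

- Each non-root class at level $t'$ uses its fall edge into its parent.
- Each non-root $O_i$ uses its climb edge, from some $S''\subset O_i$ to its parent, together with the inductive tree rooted at $S''$.
- If the root is some $O_i$, it uses the inductive tree rooted at $S$.

A non-root $O_i$ contributes at most $m(O_i,S'')+t'-f(S'')$. This equals the integral, up to level $t'$, of the number of sublevel components in $O_i$. Summing the contributions gives at most $m(O,S)$.

(2) Every component of $\{f\le t\}$ contains a class. If it contains no root, some edge $S_1\to S_2$ leaves it, and then $f(S_1)\le t\le H(S_1,S_2)$. So a forest weighs at least the integral of the number of rootless components. For a single root $S$, this integral is $\Delta_{\rm tot}+f(S)-f_*$.

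For $k+1$ roots, let $S_0$ be the lowest. At level $t$, the number of rootless components is at least $(n(t)-1)_+$ minus the number of roots $S\ne S_0$ with $f(S)\le t\le H(S,S_0)$. Moreover,
$$H(S,S_0)\le\max\{H(S,S_*),H(S_0,S_*)\}\le f(S)+\Delta_{\max}.$$
Integrating over $t$ proves the claim. ∎

### C.2 The occupation measure

Call a class *bad* if its gap exceeds $\varepsilon\Delta_{\rm tot}$. By decreasing $\eta$, we may assume that all bad gaps exceed $\varepsilon\Delta_{\rm tot}+\eta$. Set $\varrho:=\Delta_{\max}+\varepsilon\Delta_{\rm tot}+\eta$. Fix $A$ larger than $\varrho$ and all edge weights.

Let $J:=\lceil Kh/T\rceil$ and $r:=1/(2J)$. By (4), $r\le Te^{-N\varrho}$. Consider the chain that, at each step, restarts from PGD's initial state with probability $r$, and otherwise runs PGD for time $T$. It has the invariant law
$$\Pi:=\sum_{i\ge0}r(1-r)^i\,\mathrm{Law}(Z_{iT}).$$
By Lem. 5, $\Pi$ gives mass at least $1-e^{-AN}$ to a bounded set, which we may take to contain $B$. Let $j$ be given by Lem. 8 for that set.

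Set $p_S:=\Pi(B_S)$. Let $Q(S,S')$ be the probability that the chain's first return to $B$ lies in $B_{S'}$, when it starts from $\Pi$ conditioned on $B_S$. If $p_S=0$, start it from any point of $B_S$ and place any missing mass on the diagonal. The restriction of $\Pi$ to $B$ is invariant under first returns, so $pQ=p$.

The Markov chain tree theorem (Freidlin and Wentzell, 2012, Chap. 6) states that $p_S$ is then proportional to
$$\mathcal W(S):=\sum_{\text{trees rooted at }S}\ \prod_{\text{edges}}Q(S_1,S_2),$$
provided that these sums are not all zero. By (14) and Lem. 9(1),
$$\mathcal W(S_*)\ge e^{-N[(1+\varepsilon)\Delta_{\rm tot}+C\delta]}.$$

A passage from $B_S$ to another set $B_{S'}$ requires one of three things: a restart within $j$ steps, no return to $B$ within $j$ steps, or a climb to level $H(S,S')-C\delta$. Lems. 6 and 8 therefore give
$$Q(S,S')\le e^{-N[H(S,S')-f(S)-C\delta]}+(jT+2)e^{-N\varrho}.\tag{15}$$
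Expand the products in $\mathcal W(S)$ using (15), and apply Lem. 9(2). Up to $C\delta$, a term that never uses the second summand has exponent at least $\Delta_{\rm tot}+f(S)-f_*$. A term that uses it $k\ge1$ times has exponent at least
$$\Delta_{\rm tot}+k(\varrho-\Delta_{\max})\ge(1+\varepsilon)\Delta_{\rm tot}+\eta.$$
So every bad class eventually satisfies
$$p_S\le\mathcal W(S)/\mathcal W(S_*)\le e^{-N(\eta-C\delta)}.\tag{16}$$

Let $f_1$ be the largest value of $f$ on a class that is not bad. Then $f_1\le f_*+\varepsilon\Delta_{\rm tot}$, and $f_1=f_*$ in the theorem's last case. Run the chain from $\Pi$ for $j$ steps, and then run PGD for a further time $T$. Except with probability $jr+3e^{-AN}$, there is no restart and the chain visits $B$. By (16), a visit to a bad $B_S$ is exponentially unlikely. After a visit to any other $B_S$, Lem. 6 bounds the probability of exceeding $f_1+\eta$ by $e^{-N(\eta-C\delta)}$.

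Choose $\delta$ so that $C\delta\le\eta/2$. Since the state after $j$ steps has law $\Pi$, eventually
$$\sum_{i\ge0}r(1-r)^i\,\mathbb P\Big(\max_{iT\le t\le(i+1)T}f(\theta_t)>f_1+\eta\Big)\le e^{-N\eta/3}.$$
For $i<J$ we have $r(1-r)^i\ge1/(4J)$, and $J\le2Kh/T$. So the average over PGD's first $K$ steps of $\mathbb P(f(\theta)>f_1+\eta)$ is at most $8e^{-N\eta/3}$. ∎

## D PROOF OF THEOREM 2

We build an L-shaped valley. Climbing along its first leg costs nearly $1+\varepsilon$ times the height. Along the second leg the particles move slowly, so the parameters keep up and the factor is nearly $1$.

Here $\varepsilon=1/\Lambda$. Since $g<\varepsilon\Delta$, we can fix $\gamma>0$ with
$$\Delta+g+4\gamma<(1+\varepsilon)(\Delta-\gamma).\tag{17}$$
We then choose, in this order, $m$ large, $\beta$ small, $\kappa$ large, $\lambda$ large, and $\delta$ small.

**The model.** Take smooth functions on $\mathbb R$ as follows.

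- $\Phi$ is a convex quadratic near $\pm\infty$. Its only stationary points are $-1,0,1$, all nondegenerate, with values $-\Delta$, $0$, and $-\Delta-g$.
- $\psi$ is even, nonincreasing in $|s|$, and constant near $\pm\infty$. It has $|\psi|\le3$ and $|\psi'|\le1$, and $\psi(s)=-|s|$ for $\beta\le|s|\le2$.
- $\chi$ is convex, vanishes on $[-4,4]$, and is a strictly convex quadratic near $\pm\infty$.
- $\varphi(t):=\sqrt{1+t^2}-1$.

For $v\in\mathbb R^2$, set $s:=v_1+v_2$, $\tilde s:=v_1-v_2$, and
$$G(v):=\Phi(s)+\kappa\varphi(\tilde s-\psi(s))+\chi(\tilde s).$$
The derivative $\partial_{\tilde s}G$ has the sign of $\tilde s-\psi(s)$. So $G$ has exactly three stationary points, all nondegenerate: minima at $(-1,0)$ and $(0,1)$, and a saddle on $s=0$.

Write $\mathsf x:=(x_1,x_2/m)$ and $\Gamma:=\mathrm{diag}(1,m^2)$. Up to an additive constant, let
$$U(\theta,x):=\tfrac12|\mathsf x-\theta|^2+G(\mathsf x/\lambda).$$
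This is a Gaussian prior times a bounded likelihood, and Assumpt. 1 holds with $L=\mu=1$.

Up to a constant, $f(\lambda v)=-\log\mathbb Ee^{-G(v+\xi/\lambda)}$ for a standard Gaussian $\xi$. As $\lambda\to\infty$, this converges to $G$ in $C^2$ on compact sets. The posterior of $\mathsf x$ is uniformly strongly log-concave for large $\lambda$, so the two gradients differ by $O((1+|v|)/\lambda)$ everywhere. Hence $f$ has exactly three stationary points: a local minimum $a$ with $a/\lambda\to(-1,0)$, a global minimum $a_*$ with $a_*/\lambda\to(0,1)$, and a saddle $b$. This proves (1) and (2).

**Going from $a_*$ to $a$.** Let $\omega$ be a smooth path that is at rest at both ends. Let $\zeta$ be the stationary Ornstein–Uhlenbeck process $d\zeta=-\Gamma^{-1}\zeta\,dt+\sqrt2\,\Gamma^{-1/2}dW$. Then
$$\vartheta_t:=\lambda\omega(t/\lambda^2),\qquad\mathsf X_t:=\vartheta_t+\varepsilon\dot\vartheta_t+\zeta_t$$
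is a plan. Its control is $\Gamma^{-1/2}[(\Gamma+\varepsilon I)\dot\vartheta+\varepsilon\Gamma\ddot\vartheta+\lambda^{-1}\nabla G(\mathsf X/\lambda)]$. As $\lambda\to\infty$, its cost tends to
$$\frac14\int\big|\Gamma^{-1/2}[(\Gamma+\varepsilon I)\dot\omega+\nabla G(\omega)]\big|^2.\tag{18}$$

Let $\omega$ run from $s=1$ to $s=-\beta$ along the curve $2\kappa\varphi'(\tilde s-\psi(s))=-\Phi'(s)$. On this curve, $|\nabla G|\le3|\Phi'(s)|$. For $s\ge\beta$, we have
$$\nabla G=(0,\Phi'(s)),\qquad dv/ds=(0,1)+O(1/\kappa).$$
On $[\beta,1-\beta]$, move with $(m^2+\varepsilon)\dot s=\Phi'(s)$. As $\kappa\to\infty$, this contributes at most $(1+\varepsilon/m^2)(\Delta+g)+o(1)$ to (18). Cross each of $[1-\beta,1]$ and $[-\beta,\beta]$ in unit time. This contributes at most $C_m\beta^2$. After smoothing the path in $H^1$, (18) is less than $\Delta+g+\gamma$.

Translate $\omega$ by $o(1)$ so that the plan starts at $a_*$, and pad its duration to an integer. The plan's endpoints are within $\rho$ of $z_{a_*}$ and $z_{\theta'}$, where $\rho\to0$ as $\lambda\to\infty$. Here $\theta'$ lies in the component of $\{f<f(b)\}$ that contains $a$, so the joint flow from $z_{\theta'}$ converges to $z_a$ at zero cost.

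Apply Lem. 7 to these two plans, noting that its constant is uniform in $\lambda$. For large $T$, in the notation of App. C, this and (14) give
$$Q(a_*,a)\ge e^{-N(\Delta+g+2\gamma)},\qquad Q(b,a)\ge e^{-CN\delta}.\tag{19}$$

**Leaving $a$.** Start in $B_{\{a\}}$ and fix the horizon $jT$. Set $A_0:=(1+\varepsilon)\Delta+1$. Stop the process if $f(\theta)$ exceeds $f(a)+A_0$, or if $N^{-1}\sum_n|\mathsf X^n-\theta|^2$ exceeds a constant $C_1$.

By Lem. 6, the first event has probability at most $e^{-N(A_0-C\delta)}$. For the second, the differences $d^n:=\mathsf X^n-\theta$, with average $\bar d$, have drift
$$-\Gamma^{-1}d^n-\Lambda\bar d-\lambda^{-1}\Gamma^{-1}\nabla G(\mathsf X^n/\lambda).$$
While $\theta/\lambda$ is bounded, this is dissipative uniformly over large $\lambda$. The computation in Lem. 5 therefore gives a probability of at most $e^{-NA_0}$, with $C_1$ independent of $\lambda$.

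Write $v:=\theta/\lambda$. To reach $B_{\{b\}}$ or $B_{\{a_*\}}$, the coordinate $s$ must reach $-2\beta$, and we also stop at that moment. Before stopping, $|\tilde s-\psi(s)|=O(\kappa^{-1/2})$. So, for $v_1\in[-1,-\tfrac52\beta]$,
$$v_2=O(\kappa^{-1/2}),\qquad\partial_1G(v)=\Phi'(v_1)+O(\kappa^{-1/2}).\tag{20}$$

Let $\bar X_1$ be the particle average of the first coordinate, and set $Y:=(\bar X_1+\varepsilon\theta_1)/(1+\varepsilon)$. Then $|Y-\theta_1|\le\sqrt{C_1}$. In one step of (1), the prior terms cancel and $Y$ changes by
$$\frac{-h\mathsf b+\sqrt{2h/N}\,\xi}{1+\varepsilon},\qquad\mathsf b:=\frac1{\lambda N}\sum_n\partial_1G(\mathsf X^n/\lambda)=\frac{\partial_1G(v)+O(1/\lambda)}\lambda,$$
where $\xi$ is a standard Gaussian.

Choose a smooth $\sigma\ge0$, supported in $(-1+\beta,-3\beta)$, with $\sigma<\Phi'$ on the closure of that interval and $\int\sigma\ge\Delta-\gamma$. Set $\Sigma(Y):=\int_{-\infty}^{Y/\lambda}\sigma$. By (20), for $\kappa$ and then $\lambda$ large, $\mathsf b\ge\Sigma'(Y)$ whenever $\Sigma'(Y)>0$.

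By a Taylor expansion and a Gaussian integral, one step multiplies $e^{N(1+\varepsilon)\Sigma(Y)}$, in conditional expectation, by at most
$$\exp\big(Nh\Sigma'(Y)[\Sigma'(Y)-\mathsf b]+C(h+Nh^2)\big)\le e^{C(h+Nh^2)}.$$
Initially $\Sigma(Y)=0$, and $\Sigma(Y)\ge\Delta-\gamma$ when $s$ reaches $-2\beta$. We apply optional stopping and add the probabilities of the other stopping events, of a restart, and of no return. This gives
$$Q(a,b)+Q(a,a_*)\le e^{-N[(1+\varepsilon)(\Delta-\gamma)-o(1)]}.\tag{21}$$

**Conclusion.** By (19), $\mathcal W(a)\ge e^{-N(\Delta+g+3\gamma)}$ for small $\delta$. Every tree rooted at $b$ or $a_*$ contains an edge out of $a$. By (17) and (21), $p_b$ and $p_{a_*}$ are therefore exponentially small.

Since $a$ is a strict local minimum of $f$, Lem. 6 shows that, for small $\delta$, a trajectory started in $B_{\{a\}}$ leaves $\{|\theta-a|\le\eta\}$ within time $(j+1)T$ with exponentially small probability. The last two paragraphs of App. C.2, with $b$ and $a_*$ as the bad classes, now give (3). ∎
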